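# Flexibility can hurt matching systems with equivalent classes and light load

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dynamic matching model under the First Come First Served discipline, new compatibilities can increase the mean number of waiting items. This Braess paradox has been explained by an almost saturated set of classes that loses partners to the other classes. We show that it requires neither saturation nor any difference between classes. For every $R<\sqrt{3/2}$, we construct two nested Cayley graphs, with uniform arrivals and arbitrarily small load, such that the larger graph holds more than $R$ times as many items on average. If the larger graph only has to be regular, $R$ can be arbitrarily large. Both constructions add many edges.

We also find limits to the paradox for arbitrary graphs and arrivals. It cannot occur if the mean number of items is at most $3/2$, and this constant is sharp. With $n\ge 11$ classes, the infimum of the loads at which it occurs lies between $3/(4n+3)$ and $3/(n-7)$.

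## 1 Introduction

Braess [2] observed that opening a road can lengthen every journey in a traffic network. Cadas, Doncel, Fourneau and Bušić [4] found an analogous effect in dynamic matching. Items arrive one at a time, and a graph says which classes of items are compatible. Under First Come First Served (FCFS), an arriving item leaves with the oldest compatible item, or waits if there is none. Adding an edge to the graph can increase the mean number $\mathbb E[Q]$ of waiting items.

Their first example has four classes, all compatible except for classes 1 and 2. Class 3 receives almost half of the arrivals, so it needs almost all the other items as partners. The edge $(1,2)$ takes some of them away, and $\mathbb E[Q]$ is multiplied by a factor that tends to $6/5$ at the stability boundary. The authors attribute the paradox to saturated independent sets. They also show that a paradox without saturation, if there is one, extends to larger graphs.

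We ask how far from this situation the paradox can occur. We measure saturation by the *load* $\rho$, the largest ratio between the arrival rate of an independent set and that of its neighbors. The system is stable when $\rho<1$, and saturation means $\rho\to1$. The opposite of the example above is a model in which $\rho$ is close to zero and symmetries of the model map any class to any other, both before and after edges are added. No class can then gain at the expense of another.

Our contributions are as follows.

- **Thresholds.** If $\mathbb E[Q]\le 3/2$, no set of new edges increases $\mathbb E[Q]$. This is sharp already for five classes and one edge (Theorem 1). With $n$ classes, the infimum of the loads that admit a paradox is of order $1/n$ (Theorem 2).
- **A fully symmetric paradox.** Our main result is a paradox between two Cayley graphs of the same group, with uniform arrivals and arbitrarily small load. The factor can exceed any number below $\sqrt{3/2}\approx1.2247$ (Theorem 3).
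- **An unbounded paradox.** With uniform arrivals and arbitrarily small load, passing from a Cayley graph to a regular supergraph can multiply $\mathbb E[Q]$ by an arbitrarily large factor (Theorem 4).

One edge cannot preserve regularity, so the last two results concern sets of new edges.

The intuition behind the symmetric paradox is as follows. We arrange groups of classes around a long ring. Their imbalances behave like a random walk whose steps are penalized in one direction only. With few edges, local fluctuations smooth this penalty and the steps have variance close to 2. The new edges suppress the local fluctuations, and the variance rises to almost 3. On a long ring, this loss outweighs the local gain.

Section 2 discusses related work and Section 3 describes the model. Section 4 proves the thresholds. Section 5 treats Cayley graphs and Section 6 extends the construction to regular graphs. Section 7 concludes. Technical proofs are in the appendices.

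## 2 Related Work

Mairesse and Moyal [9] characterized the stabilizable matching models on general graphs. Moyal, Bušić and Mairesse [10] proved that FCFS stabilizes all of them and has a product form. Comte [5] related this product form to order-independent queues, and observed the paradox numerically as the load tends to one.

The closest work is [4], which gives sufficient conditions for the paradox near saturation and the formula for $\mathbb E[Q]$ that we start from. The heavy-traffic paradox was extended to greedy policies in [3], and bipartite models were studied in [6]. To our knowledge, these works contain no vertex-transitive example and no universal threshold. The question of how severe the paradox can be has a counterpart in selfish routing, studied by Roughgarden [11].

## 3 Model Description

Let $\mathcal G=(\mathcal V,\xi)$ be a connected simple graph with $n$ nodes. Arrivals are independent, and have class $i$ with probability proportional to $\alpha_i>0$. They are *uniform* if $\alpha_i=1$ for all $i$. For $S\subseteq\mathcal V$, let $\mathcal E(S)$ be the set of neighbors of $S$ and let $\alpha(S)=\sum_{i\in S}\alpha_i$. The load is
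$$\rho=\max_{\mathcal I}\frac{\alpha(\mathcal I)}{\alpha(\mathcal E(\mathcal I))},$$
where $\mathcal I$ ranges over the nonempty independent sets.

The state is the word $w$ of waiting classes, oldest first. Its letters form an independent set. We assume $\rho<1$. By [10], the FCFS chain is then positive recurrent, with stationary distribution
$$\pi(w)=\pi_0\prod_{l=1}^{|w|}\frac{\alpha_{w_l}}{\alpha(\mathcal E(\{w_1,\dots,w_l\}))}.\tag{1}$$

Let $Q=|w|$. We write $\overline{\mathcal G}\supseteq\mathcal G$ for a graph with the same nodes and arrivals and additional edges, and we overline its quantities. Clearly $\overline\rho\le\rho$. There is a *Braess paradox* if $\mathbb E[\overline Q]>\mathbb E[Q]$.

For a possibly empty list $o=(i_1,\dots,i_r)$ of distinct, pairwise nonadjacent nodes, put
$$\mathcal I_l=\{i_1,\dots,i_l\},\qquad \Delta_l=\alpha(\mathcal E(\mathcal I_l))-\alpha(\mathcal I_l),\qquad T_o=\prod_{l=1}^r\frac{\alpha_{i_l}}{\Delta_l}.$$

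**Proposition 1** ([4, Proposition 4]). *If $\rho<1$, then*
$$\mathbb E[Q]=\Big(\sum_oT_o\Big)^{-1}\sum_oT_o\sum_{l=1}^r\frac{\alpha(\mathcal E(\mathcal I_l))}{\Delta_l}.$$

This is an identity between series. It also holds for a disconnected graph, if $\mathbb E[Q]$ denotes the mean length under (1).

We rewrite it as an integral, by the familiar device of cutting a polyhedron according to the order of its coordinates (see Stanley [13]). We write $y^\pm=\max(\pm y,0)$.

**Lemma 1.** *Assume $\rho<1$. Let $t\in\mathbb R^{\mathcal V}$ have density proportional to $\exp(\sum_i\alpha_it_i)$ on the cone $\{t_i+t_j\le0\text{ for all }(i,j)\in\xi\}$. Then*
$$\mathbb E[Q]=\mathbb E\sum_i(1+\alpha_it_i)\mathbf 1_{\{t_i>0\}}\qquad\text{and}\qquad\mathbb E\sum_i\alpha_it_i^+\le\rho\,\mathbb E[Q].$$

*Proof.* Up to a null set, partition the cone according to the list $o$ of positive coordinates in decreasing order. Put $y_l=t_{i_l}-t_{i_{l+1}}>0$, with $t_{i_{r+1}}=0$. A node $i$ outside the list is subject only to
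$$t_i\le-\sum_{l:\,i\in\mathcal E(\mathcal I_l)}y_l.$$
Integrating $\prod_i\alpha_ie^{\alpha_it_i}$ over these coordinates leaves $\prod_l\alpha_{i_l}e^{-\Delta_ly_l}$. So the piece has mass $T_o$, and on it the $y_l$ are independent exponentials of rates $\Delta_l$.

On this piece, $\sum_i\alpha_it_i^+=\sum_l\alpha(\mathcal I_l)y_l$ has mean $\sum_l\alpha(\mathcal I_l)/\Delta_l$. Adding $r$ gives $\sum_l\alpha(\mathcal E(\mathcal I_l))/\Delta_l$. Both claims now follow from Proposition 1. ∎

## 4 Graphs Far from Saturation

We first bound the congestion that a paradox requires. Let $Z_l=\sum_{|w|=l}\pi(w)/\pi_0$ and $D_l=Z_l-\overline Z_l$. New edges forbid some words and increase the denominators in (1). Hence $D_l\ge0$, and $D_0=0$. Since $\sum_l(l-\mathbb E[Q])Z_l=0$, we have
$$\frac{\mathbb E[\overline Q]-\mathbb E[Q]}{\overline\pi_0}=\sum_{l\ge1}(\mathbb E[Q]-l)\,D_l.\tag{2}$$

**Lemma 2.** *Let $\mathcal H$ be a possibly disconnected graph with total rate 1, load $\rho_{\mathcal H}<1$ and mean number of items $E_{\mathcal H}>3/2$. Form $\mathcal G$ by adding two nonadjacent nodes $i^*,j^*$ of rate $\eta$, both joined to all of $\mathcal H$. For small $\eta$, we have $\rho\le\rho_{\mathcal H}$ and the edge $(i^*,j^*)$ causes a paradox. Moreover, $\mathbb E[Q]\to E_{\mathcal H}$ as $\eta\to0$.*

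*Proof.* The independent sets of $\mathcal G$ are those of $\mathcal H$, whose neighborhoods gain rate $2\eta$, and the subsets of $\{i^*,j^*\}$, whose neighborhoods have rate 1. This gives the bound on $\rho$ and, by Proposition 1, the limit.

The new edge affects only words over $\{i^*,j^*\}$, so
$$D_l=(2\eta)^l-2\Big(\frac{\eta}{1+\eta}\Big)^l\qquad(l\ge1).$$
Both $D_1$ and $D_2$ equal $2\eta^2+O(\eta^3)$, and $\sum_{l\ge3}lD_l=O(\eta^3)$. Thus (2) equals $4\eta^2(\mathbb E[Q]-3/2)+O(\eta^3)$, which is positive for small $\eta$. ∎

We shall use that a clique of $L\ge3$ nodes with equal rates has $Z_l=L(L-1)^{-l}$ for $l\ge1$. Its mean number of items is therefore $L/(2L-4)$.

**Theorem 1.** *If a stable model has $\mathbb E[Q]\le3/2$, then $\mathbb E[\overline Q]\le\mathbb E[Q]$ for every $\overline{\mathcal G}\supseteq\mathcal G$. For every $\varepsilon>0$, there is a model with five classes and $\mathbb E[Q]<3/2+\varepsilon$ in which one edge causes a paradox.*

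*Proof.* Each arrival changes the parity of $Q$, so even and odd lengths have equal stationary probability in both models. Hence $\sum_{l\text{ odd}}D_l=\sum_{l\text{ even}}D_l$. As $D_0=0$, this gives $\sum_llD_l\ge\frac32\sum_lD_l$. So (2) is at most $(\mathbb E[Q]-3/2)\sum_lD_l$, which proves the first claim.

For a triangle with rates proportional to $(1,1,a)$, the mean is continuous in $a\in[1,2)$. It equals $3/2$ at $a=1$ and, by Proposition 1, tends to infinity as $a\to2$. Choose $a$ so that it lies in $(3/2,3/2+\varepsilon)$, and apply Lemma 2. ∎

**Theorem 2.** *A stable model with $n$ classes that admits a paradox has $\rho>3/(4n+3)$. For every $n\ge11$, there is a model with $n$ classes and $\rho\le3/(n-7)$ in which one edge causes a paradox.*

*Proof.* In Lemma 1, condition on all coordinates except $t_i$. Then $\alpha_it_i=x_i-\zeta$, where $x_i=-\alpha_i\max_{j\in\mathcal E(i)}t_j$ and $\zeta$ is exponential of rate 1. Integrating over $\zeta$ gives
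$$\mathbb E\big[(1+\alpha_it_i)\mathbf 1_{\{t_i>0\}}\big]=\mathbb E[x_i^+],\qquad\mathbb E[\alpha_it_i^+]=\mathbb E[f(x_i^+)],$$
where $f(x)=x-1+e^{-x}$ is convex.

Put $a=\mathbb E[Q]/n$. Lemma 1 and Jensen's inequality give $f(a)\le\rho a$. Since $e^{-a}\ge(2-a)/(2+a)$, we also have $f(a)\ge a^2/(2+a)$. Therefore
$$\rho\ge\frac{\mathbb E[Q]}{2n+\mathbb E[Q]},$$
and Theorem 1 gives the first claim.

For the second, let $\mathcal H$ consist of three disjoint cliques with $n-2$ nodes in total and equal rates, each of size at least $L=\lfloor(n-2)/3\rfloor$. Its load is at most $1/(L-1)\le3/(n-7)$. By Lemma 1, its mean is the sum of the means of the cliques, and each of these exceeds $1/2$. Apply Lemma 2. ∎

## 5 Cayley Graphs

The examples of Section 4 use very unequal rates. From now on, arrivals are uniform. We first reduce the problem to one about piecewise Gaussian integrals, and then solve that problem on a ring.

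Let $\mathcal P$ be a finite set of *sites*. Each site $p$ has two opposite *groups*, $(p,+)$ and $(p,-)$. A *weight matrix* is a symmetric nonnegative matrix $q$, indexed by groups, that vanishes on pairs of opposite groups. For $x\in\mathbb R^{\mathcal P}$, write $x_{(p,\pm)}=\pm x_p$ and define
$$U_q(x)=\frac14\sum_{\gamma,\gamma'}q_{\gamma\gamma'}\big((x_\gamma+x_{\gamma'})^+\big)^2,\qquad
\Lambda(q)=\frac{\int\|x\|_1e^{-U_q(x)}dx}{\int e^{-U_q(x)}dx}.$$
The sum is over ordered pairs of groups. We call $q$ *confining* if $U_q(x)>0$ for $x\ne0$. The integrals are then finite, by homogeneity.

Let $q$ have integer entries, and let $M$ be a power of two larger than all of them. The graph $\mathcal G(q,M)$ has nodes $(\gamma,a)$, where $\gamma$ is a group and $0\le a<M$. Two nodes $(\gamma,a)$ and $(\gamma',a')$ are joined by

- a *rigid* edge, if $\gamma$ and $\gamma'$ are opposite;
- a *sparse* edge, if $a\oplus a'\in\{1,\dots,q_{\gamma\gamma'}\}$, where $\oplus$ is bitwise addition modulo 2.

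A node of group $\gamma$ has degree $M+\sum_{\gamma'}q_{\gamma\gamma'}$. Increasing $q$ only adds edges.

**Proposition 2.** *Let $L\ge4$ be a power of two, and let $q$ be an integer weight matrix with all diagonal entries at least $L-1$. With uniform arrivals, $\mathcal G(q,M)$ has load at most $1/(L-1)$, and $\mathbb E[Q]/\sqrt M\to\Lambda(q)$ as $M\to\infty$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Let $q\le\overline q$ (entrywise) be rational confining weight matrices with $\Lambda(\overline q)>R\,\Lambda(q)$, and let $\varepsilon>0$. There are graphs $\mathcal G\subseteq\overline{\mathcal G}$ such that, with uniform arrivals, $\rho\le\varepsilon$ and $\mathbb E[\overline Q]>R\,\mathbb E[Q]$. Moreover:*

1. *Both graphs are connected if the positive entries of $q$ connect the sites.*
2. *Each graph is regular if its matrix has constant row sums.*
3. *They are Cayley graphs of the same group if a permutation group $\Gamma$ acts simply transitively on $\mathcal P\times\{+,-\}$ and preserves opposition, $q$ and $\overline q$.*

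*Proof.* Add a small positive rational to the diagonal entries of both matrices. By dominated convergence, the strict inequality survives. Multiplying a matrix by $d$ divides $\Lambda$ by $\sqrt d$. So we may scale both matrices to have integer entries and arbitrarily large diagonals. Now apply Proposition 2 with $M=2^r$ large.

Claims 1 and 2 are immediate. For claim 3, $\Gamma\times\mathbb Z_2^r$ acts simply transitively on the nodes, by automorphisms of both graphs. This makes them Cayley graphs of that group [12]. ∎

We now choose the weights. For distinct sites $p,p'$, the following terms are available in $U_q$.

| Weight $\beta$ placed between | Term in $U_q$ |
|---|---|
| $(p,+)$ and $(p',-)$ | $\frac\beta2((x_p-x_{p'})^+)^2$ |
| $(p,\pm)$ and $(p',\mp)$, for both signs | $\frac\beta2(x_p-x_{p'})^2$ |
| $(p,\pm)$ and $(p',\pm)$, for both signs | $\frac\beta2(x_p+x_{p'})^2$ |

Let $m,k\ge4$ be even and let $\mathcal P=\mathbb Z_m\times\mathbb Z_k$. This is a ring of $m$ *layers*, each with $k$ sites. Fix rationals $b>0$, $\theta_c>0$ and $\kappa_c\ge0$ for $c\in\mathbb Z_m$. Use the table to build the matrix $q$ with
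$$U_q(x)=\frac1{2k}\sum_{c,j}\big((x_{c,j}-x_{c+1,j})^+\big)^2+\frac b{km^2}\sum_{c,j}(x_{c,j}+x_{c+m/2,j})^2+\sum_cS_c(x_{c,\cdot}),\tag{3}$$
where
$$S_c(z)=\frac{\theta_c}{2k}\sum_{j<j'}(z_j-z_{j'})^2+\frac{(k-1)\kappa_c}{4k}\sum_{0\le j<k/2}(z_j-z_{j+k/2})^2.$$
The parameter $\theta_c$ controls the number of edges inside layer $c$. The parameter $\kappa_c$ will be zero until Section 6.

If (3) vanishes, its last sum makes $x$ constant on layers, its first makes $x$ constant, and its second makes $x=0$. So $q$ is confining. It connects the sites, and its row sums in layer $c$ are
$$\frac1k+\frac{4b}{km^2}+\frac{k-1}k\Big(\theta_c+\frac{\kappa_c}2\Big).\tag{4}$$

Suppose that $\theta_c$ and $\kappa_c$ do not depend on $c$. Then $q$ is invariant under translations of $c$ and $j$, and under the reflection $(c,j,\pm)\mapsto(-c,j,\mp)$. These maps preserve opposition and generate a simply transitive group of order $2mk$, so claim 3 of Lemma 3 applies.

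For large $k$, the fluctuations inside the layers average out. Let $N$ be a standard Gaussian variable, independent of everything else, and put
$$\varphi_\tau(y)=\tfrac12\mathbb E\big[((y+\tau N)^+)^2\big],\qquad\sigma_c^2=\frac12\Big(\frac1{\theta_c}+\frac1{\theta_c+\kappa_c}\Big),\qquad\tau_c^2=\sigma_c^2+\sigma_{c+1}^2.$$
Let $u\in\mathbb R^m$ have density proportional to
$$\exp\Big(-\sum_c\varphi_{\tau_c}(u_c-u_{c+1})-\Pi(u)\Big),\qquad\Pi(u)=\frac b{m^2}\sum_c(u_c+u_{c+m/2})^2.\tag{5}$$

**Lemma 4.** *As $k\to\infty$ with the other parameters fixed,*
$$\frac{\Lambda(q)}k\to F_m:=\sum_c\mathbb E|u_c+\sigma_cN|.$$

*Proof.* See Appendix B. ∎

For $\tau\ge0$ and $\lambda>0$, let $p_{\tau,\lambda}$ be the log-concave probability density proportional to $e^{\lambda y-\varphi_\tau(y)}$. The function $\varphi_\tau$ vanishes at $-\infty$ and grows quadratically at $+\infty$. Hence the mean $\mu_\tau(\lambda)$ of $p_{\tau,\lambda}$ increases strictly and continuously from $-\infty$ to $+\infty$. Let $v(\tau)$ be the variance of $p_{\tau,\lambda}$ at the unique $\lambda$ with $\mu_\tau(\lambda)=0$.

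**Lemma 5.** *Let $\theta_c=\theta$ and $\kappa_c=0$ for all $c$, and put $v=v(\sqrt{2/\theta})$. As $m\to\infty$,*
$$\frac{F_m}{m^{3/2}}\to\sqrt{\frac2\pi}\;s(v,b),\qquad s(v,b)^2=\sum_{l\in\mathbb Z}\frac1{4\pi^2l^2/v+8b\,\mathbf 1_{\{l\text{ even}\}}}.$$

*Proof.* See Appendix C. ∎

The next lemma is the source of the paradox. More edges inside the layers mean a smaller $\tau$, and yet they can give a larger variance.

**Lemma 6.** *We have $v(\tau)\to3$ as $\tau\to0$, and $v(\tau)\to2$ as $\tau\to\infty$.*

*Proof.* Let $Y$ have density $p_{0,\lambda}$ and mean zero. Integration by parts gives
$$\mathbb E[Y^+-\lambda]=0,\qquad\mathbb E[Y(Y^+-\lambda)]=1.$$
Thus $\mathbb E[Y^-]=\mathbb E[Y^+]=\lambda$ and $\mathbb E[(Y^+)^2]=1$. Given $Y<0$, the variable $Y^-$ is exponential of rate $\lambda$. So $\mathbb E[(Y^-)^2]=(2/\lambda)\mathbb E[Y^-]=2$, and $v(0)=3$.

We have $\varphi_\tau\ge\varphi_0$ by Jensen's inequality, and $\varphi_\tau\to\varphi_0$ as $\tau\to0$. By dominated convergence, the moments of $p_{\tau,\lambda}$ converge, locally uniformly in $\lambda$. Since $\mu_0$ is strictly increasing, the centering values of $\lambda$ converge too. This proves the first limit.

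For the second, put $\psi_\tau(y)=\varphi_\tau(y)-\varphi_\tau(0)-\varphi_\tau'(0)y$. Then $\psi_\tau''(y)=\mathbb P(N\le y/\tau)$, so $\psi_\tau(y)\to y^2/4$ as $\tau\to\infty$. For $\tau\ge1$ we have $\psi_\tau''\ge0.15$ on $[-1,1]$, and hence $\psi_\tau(y)\ge0.15(|y|-1/2)$ everywhere.

Uniformly for $|\ell|\le0.1$, the moments of the density proportional to $e^{\ell y-\psi_\tau(y)}$ therefore converge to those of the Gaussian with mean $2\ell$ and variance 2. So the centering value of $\ell$ tends to zero, and $v(\tau)\to2$. ∎

We can now prove the main result.

**Theorem 3.** *For every $1\le R<\sqrt{3/2}$ and $\varepsilon>0$, there are connected Cayley graphs $\mathcal G\subset\overline{\mathcal G}$ of the same finite group such that, with uniform arrivals,*
$$\rho\le\varepsilon\qquad\text{and}\qquad\mathbb E[\overline Q]>R\,\mathbb E[Q].$$

*Proof.* By Lemma 6, there are positive rationals $\theta<\overline\theta$ such that $v=v(\sqrt{2/\theta})$ and $\overline v=v(\sqrt{2/\overline\theta})$ satisfy $\overline v>R^2v$. As $b\to\infty$,
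$$s(v,b)^2\to\sum_{l\text{ odd}}\frac v{4\pi^2l^2}=\frac v{16}.$$
So we can fix a rational $b$ with $s(\overline v,b)>R\,s(v,b)$.

Let $q\le\overline q$ be given by (3) with $\kappa_c=0$ and with $\theta_c=\theta$ and $\theta_c=\overline\theta$, respectively. By Lemma 5, fix $m$ with $\overline F_m>RF_m$. By Lemma 4, then fix $k$ with $\Lambda(\overline q)>R\,\Lambda(q)$. Lemma 3 completes the proof. ∎

By symmetry and Little's law, the mean waiting time of every class is multiplied by the same factor, which exceeds $R$.

## 6 Extensions

We now ask only that $\overline{\mathcal G}$ be regular. Every class still has the same rate, starts in an equivalent position, and receives the same number of new neighbors. We arrange the new edges differently in the two halves of the ring:
$$(\theta_c,\kappa_c)=(2,0)\ \text{ for }0\le c<m/2,\qquad(\theta_c,\kappa_c)=(1,2)\ \text{ for }m/2\le c<m.\tag{6}$$
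The row sums (4) are all equal, but $\sigma_c^2$ is $1/2$ in the first half and $2/3$ in the second. This gives the steps of $u$ opposite drifts in the two halves.

**Lemma 7.** *With the parameters (6) and $b=1$, we have $\liminf_{m\to\infty}F_m/m^2>0$.*

*Proof.* See Appendix D. ∎

**Theorem 4.** *For every $R\ge1$ and $\varepsilon>0$, there are a connected Cayley graph $\mathcal G$ and a regular graph $\overline{\mathcal G}\supset\mathcal G$ such that, with uniform arrivals, $\rho\le\varepsilon$ and $\mathbb E[\overline Q]>R\,\mathbb E[Q]$.*

*Proof.* Take $b=1$. Define $q$ by $(\theta_c,\kappa_c)=(1,0)$ for all $c$, and define $\overline q\ge q$ by (6). Lemmas 5 and 7 show that $\overline F_m/F_m\to\infty$. Fix $m$ with $\overline F_m>RF_m$, and then, by Lemma 4, fix $k$ with $\Lambda(\overline q)>R\,\Lambda(q)$.

Apply Lemma 3. The graph $\overline{\mathcal G}$ is regular by (4). The graph $\mathcal G$ is a Cayley graph by the argument for claim 3, applied to $q$ alone. ∎

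## 7 Conclusions

Under FCFS, a Braess paradox requires more than $3/2$ waiting items on average and a load of order at least $1/n$. The first bound is sharp and the second is sharp up to a constant factor. Uniform arrivals and vertex-transitivity do not exclude the paradox, even at light load. Uniform arrivals and regularity do not even bound it.

Several questions remain. We do not know whether the ratio is bounded when both graphs are vertex-transitive, and we do not claim that $\sqrt{3/2}$ is optimal. Our groups contain a dihedral factor, and the abelian case is open. Finally, the graphs of Theorems 3 and 4 come from successive limits, so it would be useful to find small explicit examples.

## A Proof of Proposition 2

**Load.** The cosets of $\{0,\dots,L-1\}$ under $\oplus$ partition each group into cliques of size $L$. An independent set $\mathcal I$ meets each clique at most once. Hence $|\mathcal E(\mathcal I)|\ge(L-1)|\mathcal I|$.

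**Change of variables.** We use Lemma 1 with $\alpha_i=1$. Let $h_\gamma$ be the maximum of $t$ on group $\gamma$, and write $t_i=h_\gamma-\zeta_i$ on that group. The measure $\prod_{i\in\gamma}e^{t_i}dt_i$ becomes $Me^{Mh_\gamma}dh_\gamma$ times a probability law for $\zeta$. Under this law, one uniformly chosen coordinate is zero and the others are independent exponentials of rate 1.

The rigid edges of site $p$ require exactly that $g_p:=-h_{(p,+)}-h_{(p,-)}\ge0$. Put $x_p=\sqrt M(h_{(p,+)}-h_{(p,-)})/2$. For a node $i$ in a group $\gamma$ of site $p$,
$$t_i=\frac{x_\gamma}{\sqrt M}-\frac{g_p}2-\zeta_i.$$
Up to a constant, the measure is now the product of Lebesgue measure for $x$, exponential laws of rate $M$ for the $g_p$, and the laws of $\zeta$. It is restricted to the event $A_M(x)$ that $t_i+t_j\le0$ on all sparse edges. With $Y_M(x)=M^{-1/2}\sum_i(1+t_i)\mathbf 1_{\{t_i>0\}}$, we obtain
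$$\frac{\mathbb E[Q]}{\sqrt M}=\frac{\int\mathbb E[Y_M(x)\mathbf 1_{A_M(x)}]\,dx}{\int\mathbb P(A_M(x))\,dx}.\tag{7}$$

**Pointwise limits.** Fix $x$. With probability tending to one, all $g_p\le M^{-3/4}$ and no sparse edge joins two zeros of $\zeta$. Condition on such values of $g$ and positions of the zeros.

There are $O(1)$ sparse edges at the zeros, and each is violated with probability $O(M^{-1/2})$. For $y\ge0$, a sum of two independent exponentials of rate 1 is below $y$ with probability $1-e^{-y}(1+y)$. So any other sparse edge between $\gamma$ and $\gamma'$ is violated with probability
$$\frac{((x_\gamma+x_{\gamma'})^+)^2}{2M}+o(1/M).$$
There are $Mq_{\gamma\gamma'}$ sparse edges between distinct groups and $Mq_{\gamma\gamma}/2$ inside a group. The expected number of violations thus tends to $U_q(x)$.

Each violation is independent of the family of violations on edges disjoint from it. By [1, Theorem 1], the probability of no violation differs from the exponential of minus their expected number by at most $b_1+b_2$. Here $b_1$ sums the products of the violation probabilities over pairs of equal or incident edges, and $b_2$ sums the joint probabilities over pairs of distinct incident edges.

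There are $O(M)$ such pairs. A joint violation forces three independent exponentials to be $O(M^{-1/2})$. Hence $b_1+b_2=O(M^{-1/2})$, and $\mathbb P(A_M(x))\to e^{-U_q(x)}$.

If $h_\gamma>0$, the number of positive $t_i$ in $\gamma$ is $1+\mathrm{Bin}(M-1,1-e^{-h_\gamma})$. Otherwise it is zero. Also, $t_i\le h_\gamma\le x_\gamma/\sqrt M$. It follows that $Y_M(x)\to\|x\|_1$ in probability, and that
$$\mathbb E[Y_M(x)^2]\le C(1+\|x\|_\infty)^4,\tag{8}$$
with $C$ independent of $M$ and $x$. The upper integrand of (7) therefore tends to $\|x\|_1e^{-U_q(x)}$.

**Domination.** Let $r=\|x\|_\infty\ge1$ and $y=r/\sqrt M$. Choose a group $\gamma$, of site $p$, with $x_\gamma=r$. The edges $\{a,a\oplus1\}$ form a perfect matching of $\gamma$. If $g_p\le y$, then $A_M(x)$ requires $\zeta_i+\zeta_j\ge y$ on each of these edges. The zero of $\zeta$ only makes this less likely. Thus
$$\mathbb P(A_M(x))\le e^{-My}+\big(e^{-y}(1+y)\big)^{M/2}\le2e^{-c_0r}$$
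for an absolute constant $c_0>0$, because $y-\log(1+y)\ge\min(y,y^2)/4$.

By (8) and the Cauchy–Schwarz inequality, both integrands of (7) have integrable bounds independent of $M$. Dominated convergence completes the proof. ∎

## B Proof of Lemma 4

Write $x_{c,j}=u_c+z_{c,j}$ with $\sum_jz_{c,j}=0$. The last sum in (3) depends only on $z$ and defines a Gaussian law for it. Under this law, $z_{c,\cdot}$ is obtained by subtracting the average from a vector $g_{c,\cdot}$ with density proportional to
$$\exp\Big(-\frac{\theta_c}2\sum_jg_{c,j}^2-\frac{(k-1)\kappa_c}{4k}\sum_{0\le j<k/2}(g_{c,j}-g_{c,j+k/2})^2\Big).$$
The pairs $(g_{c,j},g_{c,j+k/2})$ are independent, and identically distributed within each layer. The variance of $g_{c,j}$ tends to $\sigma_c^2$, and the average of $g_{c,\cdot}$ tends to zero in $L^2$.

Let $V_k(u,z)$ be the total of the first two sums in (3), and let $H_k(u,z)=k^{-1}\sum_{c,j}|u_c+z_{c,j}|$. Then
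$$\frac{\Lambda(q)}k=\frac{\int\mathbb E_z[H_ke^{-V_k}]\,du}{\int\mathbb E_z[e^{-V_k}]\,du}.$$

Fix $u$. Replacing $z$ by $g$ changes $V_k$ and $H_k$ by terms that tend to zero in probability. By Chebyshev's inequality, the following limits then hold in probability:
$$V_k\to\sum_c\varphi_{\tau_c}(u_c-u_{c+1})+\Pi(u)+\frac{2b}{m^2}\sum_c\sigma_c^2,\qquad H_k\to\sum_c\mathbb E_N|u_c+\sigma_cN|.$$

Moreover, $\mathbb E_z[H_k^2]\le C(1+\|u\|^2)$, and Jensen's inequality gives
$$V_k(u,z)\ge\frac12\sum_c\big((u_c-u_{c+1})^+\big)^2+\Pi(u).$$
The right side is homogeneous of degree two and positive for $u\ne0$. So dominated convergence applies to both integrals. The constant term in the limit of $V_k$ cancels in the ratio, which leaves (5). ∎

## C Proof of Lemma 5

We begin with an estimate that is also used in Appendix D. Assume only that $b$ is fixed and that the $\tau_c$ lie in a fixed finite set of positive numbers. Constants $C$ do not depend on $m$.

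**A random walk representation.** Let $h$ be the average of $u$, and put $\tilde u_c=u_c-h$ and $y_c=u_c-u_{c+1}$. We have $\Pi(u)=4bh^2/m+\Pi(\tilde u)$. So $h$ is a centered Gaussian of variance $m/(8b)$, independent of $\tilde u$.

Choose $\lambda$ such that the numbers $\mu_c=\mu_{\tau_c}(\lambda)$ sum to zero. This $\lambda$ lies between the smallest and largest centering values of the $\tau_c$, hence in a compact subset of $(0,\infty)$ independent of $m$. The means of the $p_{\tau_c,\lambda}$ are therefore bounded, and their variances are bounded above and away from zero.

Let $\mathbb P_0$ be the law of $\tilde u$ when the $y_c$ are independent with densities $p_{\tau_c,\lambda}$ and are conditioned on $\sum_cy_c=0$. The factors $e^{\lambda y_c}$ multiply to one. Hence the law of $\tilde u$ under (5) is $\mathbb P_0$ reweighted by $e^{-\Pi(\tilde u)}$.

**A second moment bound.** Let $\omega\in\mathbb R^m$ have average zero and satisfy $\omega_c-\omega_{c+1}=\mu_c$. We claim that
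$$\mathbb E_0[(\tilde u_c-\omega_c)^2]\le Cm.\tag{9}$$

A centered log-concave density with standard deviation $d$ is at most $1/d$ everywhere and at least $1/(8d)$ at zero [8, Lemma 5.5]. Let $X$ be the sum of $y_c-\mu_c$ over an arc of at most $m/2$ steps, and let $X'$ be the sum over the remaining steps. Before conditioning, $X$ and $X'$ are independent, centered and log-concave. Both $X'$ and $X+X'$ have variance of order $m$. Writing $f$ for densities, we get
$$\mathbb E[X^2\mid X+X'=0]=\frac{\int x^2f_X(x)f_{X'}(-x)\,dx}{f_{X+X'}(0)}\le\mathbb E[X^2]\,\frac{\sup f_{X'}}{f_{X+X'}(0)}\le Cm.$$
Any two layers are joined by such an arc, and $\tilde u-\omega$ has average zero. This proves (9).

**Equal layers.** Under the assumptions of Lemma 5, $\omega=0$. The steps are identically distributed and centered, with variance $v$. Their density is smooth and decays rapidly with all its derivatives, so their characteristic function is integrable.

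For such steps, the walk conditioned to return to zero at time $m$ and divided by $\sqrt m$ converges in law, in the uniform topology, to $\sqrt v$ times a Brownian bridge [7]. Let $W$ be this limit minus its integral, viewed as a function on $\mathbb R/\mathbb Z$. Under $\mathbb P_0$,
$$\Big(\frac{\tilde u_0}{\sqrt m},\ \Pi(\tilde u)\Big)\Rightarrow\Big(W(0),\ b\int_0^1\big(W(t)+W(t+\tfrac12)\big)^2dt\Big).$$

The Fourier coefficients $\widehat W_l$, $l\ge1$, are independent centered complex Gaussians with $\mathbb E|\widehat W_l|^2=v/(4\pi^2l^2)$, and $\widehat W_{-l}$ is the conjugate of $\widehat W_l$. The limiting penalty equals $4b\sum_{l\in2\mathbb Z}|\widehat W_l|^2$. After reweighting, the coefficients are still independent Gaussians, and their variances are the terms of $s(v,b)^2$ with $l\ne0$. The variable $h/\sqrt m$ supplies the term $l=0$.

The weight $e^{-\Pi}$ is at most one, and its mean has a positive limit. So, under (5), $u_0/\sqrt m$ converges in law to a centered Gaussian of variance $s(v,b)^2$. By (9) it is bounded in $L^2$, so its first absolute moment converges as well. Finally, rotation invariance gives $F_m=m\,(\mathbb E|u_0|+O(1))$, and the lemma follows. ∎

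## D Proof of Lemma 7

We keep the notation of Appendix C. Under (6), there are $m/2-1$ consecutive steps with $\tau_c^2=1$, and we call their mean $\mu$. The antipodal steps have $\tau_c^2=4/3$, and we call their mean $\mu'$. The two remaining steps are antipodal to each other. As the means are bounded and sum to zero, $\mu+\mu'=O(1/m)$.

The derivative $\varphi_\tau'(y)=\mathbb E[(y+\tau N)^+]$ is strictly increasing in $\tau$. For $\tau<\tau'$, the likelihood ratio $p_{\tau,\lambda}/p_{\tau',\lambda}$ is thus strictly increasing, and $\mu_\tau(\lambda)>\mu_{\tau'}(\lambda)$. Since $\lambda$ stays in a compact set, $\mu-\mu'$ is bounded away from zero. So is $\mu$, for large $m$. The vector $\omega$ has slope $-\mu$ on half of the ring, and therefore
$$\sum_c|\omega_c|\ge c_1m^2$$
for some $c_1>0$ and all large $m$.

The sequence $\omega_c+\omega_{c+m/2}$ has average zero. Two of its increments are $O(1)$ and the others are $O(1/m)$, so it is bounded uniformly in $m$. With (9), this gives $\mathbb E_0[\Pi(\tilde u)]\le C$. By Jensen's inequality, $\mathbb E_0[e^{-\Pi(\tilde u)}]\ge e^{-C}$.

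The reweighted law thus has density at most $e^C$ with respect to $\mathbb P_0$. By (9) again, $\mathbb E|\tilde u_c-\omega_c|\le C\sqrt m$ under (5). Since $h$ and $N$ are centered,
$$F_m\ge\sum_c|\mathbb E[\tilde u_c]|\ge c_1m^2-Cm^{3/2}.$$
This proves the lemma. ∎
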